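# Differentially Private Non-Convex Optimization: Tight Rates for Query-Efficient Algorithms in the $\ell_1$ Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a differentially private algorithm can approximate stationary points of smooth non-convex losses in non-Euclidean geometry. For the $\ell_1$ setting, Bassily, Guzmán and Menart obtained a stationarity gap of $\tilde O((n\varepsilon)^{-1/3})$. The best known lower bound on the cost of privacy, $\tilde\Omega((n\varepsilon)^{-2/3})$, comes from convex losses.

We show that the correct exponent for efficient algorithms is $1/2$. When $d\ge\sqrt{n\varepsilon}$, every $(\varepsilon,\delta)$-private algorithm that makes polynomially many gradient queries has gap $\tilde\Omega((n\varepsilon)^{-1/2})$, for both the empirical and the population risk. Only the output of the algorithm is assumed private. More generally, the optimal cost of privacy for such algorithms is $\tilde\Theta(\min\{(\sqrt d/n\varepsilon)^{2/3},(n\varepsilon)^{-1/2}\})$ in every dimension above polylogarithmic. The restriction on queries is necessary, since exponentially many queries give a polynomially better empirical rate. We also extend the lower bound to the $\ell_p$ setting for $1<p<2$.

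## 1 Introduction

Many learning problems ask us to minimize an expected loss using a sample of sensitive records. When the loss is non-convex, the usual goal is to find an approximate stationary point under differential privacy (DP).

Bassily, Guzmán and Menart [BGM21] showed that in the $\ell_1$ setting this can be done with almost no dependence on the dimension, at the rate $\tilde O((n\varepsilon)^{-1/3})$. To our knowledge, all privacy lower bounds in this setting use convex losses, so they say nothing about the cost of non-convexity.

There are two obstacles to proving more. First, privacy constrains only the output. A long chain of descent steps is expensive for a method that privatizes every step, but a general algorithm may traverse the chain without noise and privatize only its endpoint. Second, smoothness in $\ell_1$ is very restrictive. Replacing a point by a random $k$-sparse approximation changes a smooth loss by only $O(1/k)$ in expectation. A hard instance therefore has little control over the high-dimensional part of an iterate.

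In this work we overcome both obstacles and determine how far the rate of [BGM21] can be improved by query-efficient algorithms.

### 1.1 Our Results

| Setting | Previous lower bound | Lower bound (Thm. 1) | Upper bound (Thm. 9) |
|---|---|---|---|
| $p=1$, $d\ge\sqrt N$ | $\min\{\sqrt d/N,\ N^{-2/3}\}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $1\le p<2$, $d\le N^{\frac p{3-p}}$ | $\sqrt d/N$ | $(\sqrt d/N)^{2/3}$ | $(\sqrt d/N)^{2/3}$ |
| $1<p<2$, $N^{\frac p{3-p}}<d\le N^2$ | $\sqrt d/N$ | $N^{-\frac{2-p}{3-p}}$ | $(\sqrt d/N)^{2/3}$ |

*Table 1: Empirical stationarity gap on the unit $\ell_p$ ball with polynomially many queries. Here $N=n\varepsilon$ and logarithmic factors are omitted. The lower bounds also hold for the population risk. For $p=1$, so do the upper bounds after adding the unavoidable term $1/\sqrt n$.*

**Lower bound.** Our main result applies to every private algorithm with first-order access to the losses. The algorithm may reuse data, make non-private queries, and compute without limit between queries. With $Q$ queries the bound loses only a power of $\log(Qnd)$.

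The hard loss makes the algorithm answer $T$ rounds of $k$ fingerprinting questions. It keeps the running fingerprinting score of one individual, encrypted as a position on a long random curve. Every stationary point that the algorithm can find contains the final score. The algorithm cannot read this score, but an observer who knows the loss can. In $\ell_1$, gap $\alpha$ allows $T\approx k\approx1/\alpha$, with about $\alpha N$ individuals answering. Privacy requires $\alpha N\gtrsim\sqrt{Tk}$, which gives $\alpha\gtrsim N^{-1/2}$.

Three tools make this possible:

- A smooth function whose low stationary points evaluate a map with a very large Lipschitz constant.
- A restart operation that removes all other stationary points the algorithm could find. We apply it at two scales, to each round and to the whole chain. As a result, terms that are nonlinear in the $k$ answers have size only about $1/T$, as $\ell_1$ smoothness requires.
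- A way to update the encrypted score continuously without leaking it through gradients.

**Upper bounds.** Noisy Frank–Wolfe methods match the lower bound for $p=1$, and for $1<p<2$ when $d\le N^{p/(3-p)}$. The last row of Table 1 remains open. With exponentially many queries, empirical gap $\tilde O(N^{-5/8})$ is attainable in $\ell_1$. The lower bound therefore separates efficient from inefficient private algorithms.

### 1.2 Related Work

The lower bounds for convex losses in Table 1 are from [TTZ15, AFKT21, BGN21]. Noisy Frank–Wolfe is due to [TTZ15] and was applied to non-convex empirical risks in [WX19]. In the Euclidean setting, the empirical rate $(\sqrt d/N)^{2/3}$ is due to [ABG+23, TC22]. The first of these papers argues informally that methods which privatize their gradients cannot do better. The work [LUW24] improves this rate in exponential time. Query lower bounds for private convex optimization appear in [MN25].

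Our use of encryption follows the connection between traitor tracing and private query release [DNR+09, Ull13]. The fingerprinting calculation is standard [BS98, Tar08, BUV14, DSS+15], as is hiding a chain behind random directions [CDHS20]. Using a hard fixed-point problem to remove unwanted stationary points is an idea of [FGHS21]. Lemma 3 is a compactly supported form of the recent hardness results for min-max optimization [BC26, BCCH26]. Its proof uses their array of quadratic regularizers and a path construction in the style of [HPV89].

## 2 Preliminaries

**Normed Spaces.** The feasible set $\mathcal W$ is the unit $\ell_p$ ball of $\mathbb R^d$. A loss is *admissible* if each $f(\cdot,z)$ is $1$-Lipschitz and $1$-smooth on $\mathcal W$ with respect to $\|\cdot\|_p$. Unmarked norms and distances are Euclidean.

**Stochastic Optimization.** For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, let $F_S$ and $F_{\mathcal D}$ be the empirical and population risks. The stationarity gap is
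$$\mathsf{Gap}_F(w)=\max_{v\in\mathcal W}\langle\nabla F(w),w-v\rangle .$$
A *$Q$-query algorithm* is given $S$, adaptively chooses at most $Q$ pairs $(w,i)$, receives $f(w,z_i)$ and $\nabla f(w,z_i)$ for each, and outputs $\hat w\in\mathcal W$.

**Differential Privacy.** The algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(S)\in\mathcal E]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in\mathcal E]+\delta$$
for every admissible loss, all $S,S'$ differing in one entry, and all events $\mathcal E$. Throughout, $\varepsilon\le1$, $N=n\varepsilon$, and $n,d,Q\ge3$.

## 3 Lower Bound for Non-convex Smooth Losses

Define
$$\rho_p=\min\Big\{\big(\sqrt d/N\big)^{2/3},\ N^{-\frac{2-p}{3-p}}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $1\le p<2$, $\delta\le1/n$ and $\min\{d,N\}\ge\log^C(Qnd)$. For every $(\varepsilon,\delta)$-DP $Q$-query algorithm there are an admissible loss and a distribution $\mathcal D$ such that, with probability at least $1/2$,*
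$$\min\{\mathsf{Gap}_{F_S}(\hat w),\ \mathsf{Gap}_{F_{\mathcal D}}(\hat w)\}\ \ge\ \frac{\rho_p}{\log^C(Qnd)} .$$

Let $P=Qnd$ and $L=\lceil C_0\log P\rceil$, with $C_0$ a large constant. We write $\mathrm{poly}$ for a suitable quantity of size $L^{O(1)}$, with an absolute exponent. A function is *tame* if it is bounded by $\mathrm{poly}$ and both it and its gradient are $\mathrm{poly}$-Lipschitz.

We use two scalar functions.

- The step $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\sigma'(t)\propto t^3(1-t)^3$ in between. It is $C^3$, and $\sigma=O(\sigma')$ wherever $\sigma\le0.9$.
- The truncation $\mathrm{tr}$ is tame, nondecreasing and $1$-Lipschitz. It is the identity on $[-L^3,L^3]$ and is constant on each side beyond $\pm2L^3$.

### 3.1 Building Blocks

A *key* is a uniformly random vector in $\{\pm L^{-1/2}\}^L$. Let
$$\mathrm{cor}(h,u)=\frac{\langle h,u\rangle}{\max\{1,\|h\|\}},$$
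which is $1$-Lipschitz in $h$. We say that $h$ *touches* $u$ if $\mathrm{cor}(h,u)\ge0.1$. By Hoeffding's inequality, a fixed $h$ touches a fresh key with probability at most $e^{-L/200}$.

We use $P^{O(1)}$ independent keys. Except with probability $P^{-2}$, all their pairwise inner products are at most $0.01$ in absolute value. We assume this in the construction, and set $f\equiv0$ otherwise.

A sequence of keys $(u_i)$ defines a *curve*
$$\gamma(y)=\Lambda\sum_i\varphi(y-i)u_i,$$
where $\varphi$ is the cubic B-spline and $\Lambda$ is a large absolute constant. An *arc* is a set $V=\gamma([y_0,y_1])$, with keys supplied for indices in $[y_0-5,y_1+5]$. The keys *near* $h$ are those whose index is within $5$ of a key that $h$ touches.

Lemmas 2, 3 and 5 are proved in Appendix A.

**Lemma 2 (Curves).** *Let $h$ be within distance $10$ of an arc $V$.*

*(a) The nearest point $\gamma(y(h))$ of the curve is unique, and $\nabla y$ is $O(1)$-bounded and $O(1)$-Lipschitz. The tangent $X=\gamma'(y(h))$ satisfies $\langle\nabla y,X\rangle\in[1/2,2]$.*

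*(b) The nearest point $\Pi(h)$ of $V$ is obtained by clamping $y(h)$ to $[y_0,y_1]$, and $\nabla\,\mathrm{dist}^2(h,V)=2(h-\Pi(h))$ is $O(1)$-Lipschitz.*

*(c) If $\|\gamma(y')-h\|\le20$, then $|y'-y(h)|\le0.1$ and $\langle h-\gamma(y'),X\rangle$ has the sign of $y(h)-y'$.*

*(d) The vector $h$ touches the key whose index is nearest to $y(h)$. Hence the keys near $h$ determine the curve within distance $10$ of $h$.*

The next lemma hides the stationary point of a quadratic saddle. It uses a dedicated arc $\gamma_{\rm sad}([0,P^3])$.

**Lemma 3 (Hidden saddle).** *There are $M\le\mathrm{poly}$ and a tame function $H(r,\bar r)$ on $\mathbb R^M\times\mathbb R^M$, supported in the unit ball and with $\|\nabla H\|\le0.01$, such that:*

*(a) The value and gradient of $H$ at a point are determined by the keys near $\mathrm{poly}$ vectors, which are computed from the point and $\gamma_{\rm sad}(0)$. Call the point **exceptional** if one of these vectors touches the key of index $P^3$.*

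*(b) At every non-exceptional point, $\|\nabla(5\|\bar r\|^2-5\|r\|^2+H)\|\ge1/\mathrm{poly}$.*

We now define the restart operation. Start from three piecewise linear functions:

- $U_0(r)=-|r|$ on $[-1,4]$, continued with slope $-1$ to the left and $+1$ to the right.
- $U_1(r)=-3/2-r/4$ for $r\le2$, and $U_1=U_0$ otherwise.
- $U_2(r)=2r+1/2$ for $r\ge-1/2$, and $U_2=U_0$ otherwise.

Replace each by its average over $[r-0.1,r+0.1]$ and apply $\mathrm{tr}$. Then $U_1\le U_0\le U_2$, and $U_0'(r)=-10r$ for $|r|\le0.1$. With $\lambda_1=\sigma(2-2L^{10}s)$ and $\lambda_2=\sigma(I-2)$, let
$$\phi(r,s,I)=\lambda_1U_1+(1-\lambda_1)\big((1-\lambda_2)U_0+\lambda_2U_2\big)+L^{-4}\big(\sigma(-10r-7)\,\mathrm{tr}(s)+\sigma(2r-6)\,I\big).$$
This function is nondecreasing in $s$ and in $I$.

Let $I(\omega)$ be tame with $|I|\le10L$, and let $s(\omega)$ be the squared norm of a subvector of $\omega$. On $M$ copies of $\omega$, define
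$$\mathcal R[I]=\sum_{j=1}^M\phi\big(r_j,s(\omega_j),I(\omega_j)\big)+5\,\mathrm{tr}(\|\bar r\|^2)+H(r,\bar r).$$
Informally, a copy descends on $I$ when $r_j\approx4$. If $I$ is too high, it moves to $r_j\approx-1$, returns to $s=0$, and starts again. The only other place it can rest is the ridge $r_j\approx0$, and $H$ prevents all copies from resting there together.

For a smooth nonincreasing $\zeta$ that vanishes on $[0,\infty)$, put $\mathrm{done}_j=\sigma(4r_j-14)\,\zeta(I(\omega_j))$.

**Lemma 4 (Restart).** *Suppose $I\le1$ whenever $s\le L^{-10}$. Let $0<\eta\le1$ and let $\mu_1,\dots,\mu_M\ge0$ be arbitrary. Consider a non-exceptional point at which all $|r_j|$, all $s(\omega_j)$ and $\|\bar r\|^2$ are at most $L^3/10$, and*
$$\Big\|\nabla\Big(\mathcal R[I]-\sum_j\mu_j\,\mathrm{done}_j\Big)\Big\|\le\eta/\mathrm{poly}.$$
*Then some $j$ satisfies $I(\omega_j)\le3$ and $\|\nabla I(\omega_j)\|\le\eta$, and also has $r_j\ge3.9$ or $I(\omega_j)>2$.*

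*Proof.* Suppose no $j$ satisfies the conclusion. Fix $j$ and drop the index. Let $\Sigma$ be the $r$-derivative of the combination of $U_0,U_1,U_2$ in $\phi$.

The terms $H$ and $L^{-4}(\cdots)$ contribute at most $0.02$ to the derivative in $r$. The term $-\mu\,\mathrm{done}$ contributes only when $3.5<r<3.75$ and $I<0$. There $\Sigma=-1$ and the contribution is negative, which is impossible. Hence $|\Sigma|\le0.03$.

*Case $\lambda_1>0$.* Here $I\le1$, so $\lambda_2$ vanishes locally. The bound on $\Sigma$ leaves two possibilities.

The first is $r\in[3.9,4.1]$. There the gradient in $\omega$ is $\nabla I$ times a factor of at least $L^{-4}$, so $j$ would satisfy the conclusion.

The second is $r\in[-1.1,0.1]$ with $\lambda_1\le0.9$. There $s\ge L^{-10}/2$ and $U_0-U_1\ge1/4$, and the gradient in $\omega$ is
$$\big(|\partial_s\lambda_1|(U_0-U_1)+L^{-4}\sigma(-10r-7)\big)\nabla s .$$
This forces $r>-0.8$, and also $\lambda_1\le1/\mathrm{poly}$ because $\sigma=O(\sigma')$. Then $|U_0'(r)|\le0.04$, so $|r|\le0.1$.

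*Case $\lambda_1=0$.* Here $s\ge L^{-10}$. On $r\in[-1.1,-0.9]$ the gradient in $\omega$ is $L^{-4}\nabla s$, which is too large. The bound on $\Sigma$ then leaves only $r\ge-0.1$ and $\lambda_2\le1/2$, so $I<3$. In this range $U_2-U_0\ge0.3$. The gradient in $\omega$ is therefore $\nabla I$ times a factor of at least
$$0.3\,\sigma'(I-2)+L^{-4}\sigma(2r-6).$$
If $r\ge3.9$, then $j$ satisfies the conclusion, so $r<3.9$. If $I>2$, then $\|\nabla I\|>\eta$, which forces $\lambda_2\le1/\mathrm{poly}$. If $I\le2$, then $\lambda_2=0$. Again $|U_0'(r)|\le0.04$, so $|r|\le0.1$.

Thus every copy has $\partial_{r_j}\phi=-10r_j+O(\lambda_1+\lambda_2)$. The error is as small an inverse polynomial as we wish, by the choice of $\mathrm{poly}$ in the hypothesis. The gradient in $(r,\bar r)$ now contradicts Lemma 3(b). ∎

The last block evaluates a rough map by a tame function.

**Lemma 5 (Evaluation).** *Let $\mathcal X\subset\mathbb R^D$ be a ball of radius $\mathrm{poly}$, let $V$ be an arc, and let $g:\mathbb R^D\to\mathbb R^L$ be $2^{L/2}$-Lipschitz with $\|g\|\le\Lambda$. Call $x$ **good** if the ball of radius $10^{-3}$ around $x$ lies in $\mathcal X$ and is mapped by $g$ into $V$. Let $\Theta=L+10$.*

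*There is a tame function $I(x,\omega)$ with $|I|\le10L$, where $\omega=(\tau,v,\xi)\in\mathbb R\times\mathbb R^L\times\mathbb R^{D\cdot\mathrm{poly}}$, such that:*

*(a) For good $x$, we have $I\le1$ when $\|\omega\|^2\le L^{-10}$, and $\|\nabla_\omega I\|=\Omega(1)$ when $1-\Theta\le I\le3$.*

*(b) The function $\min\{I,3-\Theta\}$ depends only on $(\tau,v)$, and $I<3-\Theta$ implies $\mathrm{dist}(v,V)\le1$.*

*(c) The gradient in each of $\tau,v,\xi$ vanishes when that variable has norm at least $3L$.*

*(d) The value and gradient at $(x,\omega)$ are determined by $V$ within distance $1$ of $v$, and by $g$ on one ball of radius $2^{-L}$ whose center depends only on $(x,\omega)$.*

### 3.2 The Hard Instance

Set
$$T=\lceil L^{C_2}/\rho_p\rceil,\qquad k=\big\lfloor\min\{d/L^{C_1},\,T^{\frac p{2-p}}\}\big\rfloor,\qquad K=Tk,\qquad\alpha=\frac1{TL^4},\qquad m=\lceil\alpha N\rceil .$$
The construction uses $k\cdot\mathrm{poly}$ coordinates, and $C_1$ is chosen so that they fit in $\mathbb R^d$. None of the $\mathrm{poly}$ factors depends on $T$ or $k$. We choose $C_2$ after all of them, and $C$ last.

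The definition of $\rho_p$ gives $N/T\le L^{-C_2}\min\{\sqrt{Td},\,T^{1/(2-p)}\}$ and $\rho_p\ge N^{-2/3}$. Hence
$$m\le2\sqrt K/L,\qquad T\le n,\qquad\alpha n\ge10^3. \tag{1}$$

**Data and code.** The data universe is $\{0,1,\dots,m\}$. The distribution $\mathcal D$ gives mass $\alpha/m$ to each *type* $z\in[m]$ and the remaining mass to $0$.

For each of $K$ columns, independently draw a bias $\theta_j$. With probability $1/2$ it is a uniform sign. Otherwise it has density $1/(\pi\sqrt{1-\theta^2})$ on $(-1,1)$. Given the biases, draw independent signs $Z_{zj}$ with mean $\theta_j$, and set
$$c_{zj}=\frac{Z_{zj}-\theta_j}{\sqrt{1-\theta_j^2}},$$
with $c_{zj}=0$ when $|\theta_j|=1$. Draw a uniform target $z^*\in[m]$ and write $c=(c_{z^*j})_j$.

Split the columns into $T$ rounds of $k$. Column $j$ of round $t$ has two keys $\nu_{t,j,+}$ and $\nu_{t,j,-}$, called its *names*. The unit vector $\nu_{t,z}\in\mathbb R^{kL}$ is $k^{-1/2}$ times the concatenation of the names selected by row $z$ in round $t$.

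**Encrypted score.** Each round has its own arc $V_t=\gamma_t([-2P^{60},2P^{60}])$. An input to round $t$ is $x=(v_1,\dots,v_M,a)\in\mathbb R^D$, where $a=(a_1,\dots,a_k)$ and all blocks lie in $\mathbb R^L$. Define
$$\zeta_{j,\pm}=\sigma\big(10\,\mathrm{cor}(\sqrt k\,a_j,\nu_{t,j,\pm})-2\big),\qquad A_t(a)_j=\zeta_{j,+}-\zeta_{j,-},\qquad\mathrm{auth}_t(a)=\frac1k\sum_j\max_\pm\zeta_{j,\pm},$$
$$\mathrm{ok}_t(x)=\sigma\big(20\,\mathrm{auth}_t(a)-18\big)\ \sigma\big(3-\min_j\mathrm{dist}(v_j,V_{t-1})\big).$$

To decode a tuple $(v_1,\dots,v_M)$, take the first $v_j$ within distance $4$ of $V_t$, and let $\mathrm{dec}_t$ be the integer nearest to $y(v_j)/P^{50}$. If there is no such $v_j$, let $\mathrm{dec}_t=0$. By convention, distances to $V_0$ are zero and $\mathrm{dec}_0=0$. With $c_t$ the part of $c$ in round $t$, put
$$\mathrm{sum}_t(x)=\mathrm{dec}_{t-1}(v_1,\dots,v_M)+\mathrm{round}\big(T\langle c_t,A_t(a)\rangle\big),$$
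clamped to $[-P^{10},P^{10}]$.

Partition $\mathbb R^D$ by a uniformly shifted grid of side $P^{-2}$, and let $\hat x$ be the lower corner of the cell containing $x$. Let $\overline{\mathrm{sum}}_t(x)$ be the average of $\mathrm{sum}_t(\hat x')$ over $\|x'-x\|_\infty\le P^{-20}$.

Let $\mathrm{mask}_t(x)=\sum_{i\le D}\mathrm{mask}_{t,i}(x_i)$. Each summand linearly interpolates independent uniform values from $\{1,\dots,P^{40}\}$, placed at the nodes $P^{-20}\mathbb Z$. The transition map is
$$g_t(x)=\mathrm{ok}_t(x)\ \gamma_t\big(P^{50}\,\overline{\mathrm{sum}}_t(x)+\mathrm{mask}_t(x)\big).$$
It is $P^{O(1)}$-Lipschitz, so Lemma 5 applies to $(g_t,V_t)$. Let $I_t$ be the resulting function, with $\mathcal X$ the centered ball of radius $4\Lambda(M+1)$.

**The chain.** Variables are grouped into *registers*. One copy of the chain has a clock $h\in\mathbb R^L$, an answer register $a\in\mathbb R^{kL}$, and two *banks*. A bank consists of $\bar r$ and $(r_j,\tau_j,v_j,\xi_j)_{j\le M}$. The registers $a$ and $\xi_j$ are *large*. All others have dimension at most $\mathrm{poly}$ and are *small*.

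Round $t$ works in bank $t\bmod2$. Its input $x_t$ consists of the $v_j$ of the other bank and of $a$, each passed through the cutoff $u\mapsto\sigma(3-\|u\|/\Lambda)\,u$. With $s=\|(\tau,v,\xi)\|^2$ and $\zeta(I)=\sigma(3-\Theta-I)$, define
$$\Phi_t=\mathcal R[I_t(x_t,\cdot)],\qquad\chi_t=\prod_{j=1}^M(1-\mathrm{done}_j),\qquad W_t=\alpha\,\mathrm{tr}(\|a\|^2)+\alpha'\Phi_t .$$
Here $\alpha'=\alpha/\mathrm{poly}$ is chosen so that $\alpha'(|\Phi_t|+\|\nabla\Phi_t\|)\le10^{-4}\alpha$. By Lemma 5(b), $\chi_t$ depends only on the small registers of its own bank.

The clock uses an arc $\gamma_{\rm clk}([-3,2T+2])$. Let $y$ and $\mathrm{dist}$ be the curve parameter of $h+\gamma_{\rm clk}(-1/2)$ and its distance to this arc. Put
$$B=\sigma(2-\mathrm{dist}^2)\,\sigma(y+2)\,\sigma(2T+1-y),$$
$$b_t=\sigma(y-2t+2)-\sigma(y-2t-1),\qquad e_t=\sigma(y-2t+3)-\sigma(y-2t+1).$$
All terms multiplied by $B$ are zero far from the arc. Let $\ell_t(a,z)=-2\,\mathrm{tr}(\langle\nu_{t,z},a\rangle)$ for $z\in[m]$, and $\ell_t(a,0)=0$. Define
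$$G=\sum_{t=1}^T(5b_t\chi_t+e_tW_t)-\frac y{4T},\qquad J=10-B\,(10-G),\qquad\Delta_z=B\sum_{t=1}^Te_t\,\ell_t(a,z).$$

**The loss.** Apply the restart operation to $J$, now with $s=\|h\|^2$. Let $w$ collect all the resulting registers $w_\iota$, and let $\omega_1,\dots,\omega_M$ be the copies of the chain. Define
$$f_0(w,z)=\mathcal R[J]+\sum_{j=1}^M\partial_I\phi\big(r_j,s(\omega_j),J(\omega_j)\big)\,\Delta_z(\omega_j)+\sum_\iota C_\iota\int_0^{\|w_\iota\|-3L}\sigma(u)\,du .$$
The last sum is a confining term. Its weights are $C_\iota=\mathrm{poly}$ for small registers and $C_\iota=\alpha\cdot\mathrm{poly}$ for large ones.

To place the instance in $\mathbb R^d$, assign a block of coordinates to each register. A small register equals $\lambda$ times its block. A large register equals $\lambda k^{1/p-1/2}$ times its block. By Hölder's inequality, some $\lambda=\mathrm{poly}$ ensures that $\mathcal W$ contains the box $\{\|w_\iota\|\le3L+2\ \text{for all }\iota\}$. The hard loss is $f=f_0/\mathrm{poly}$.

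### 3.3 Stationary Points of the Hard Instance

Call a distribution $\mathcal M$ on the data universe *balanced* if $\mathcal M([m])\in[0.9\alpha,1.1\alpha]$, and write $\bar\Delta=\mathbb E_{z\sim\mathcal M}\Delta_z$.

A copy of the chain is *final* if some $v_j$ in bank $T\bmod2$ is within distance $1$ of $V_T$. A point $w$ is final if one of its copies is final. A point or a copy is exceptional if one of its pairs $(r,\bar r)$ is exceptional.

**Proposition 6.** *The loss $f$ is admissible. For every balanced $\mathcal M$, every non-exceptional $w\in\mathcal W$ with $\mathsf{Gap}_{F_{\mathcal M}}(w)\le\alpha/\mathrm{poly}$ is final.*

The proof relies on the following lemma about a single copy.

**Lemma 7.** *Let $\mathcal M$ be balanced and $\bar J=J+\bar\Delta$. Let $\omega$ be non-exceptional, with all registers of norm at most $3L+1$. If $\bar J(\omega)\le3$ and $\|\nabla\bar J(\omega)\|\le\alpha/\mathrm{poly}$, then $\omega$ is final.*

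*Proof.* Let $\bar W_t=W_t+\mathbb E_{\mathcal M}\ell_t$, and let $\bar G$ be $G$ with $\bar W_t$ in place of $W_t$. Then $\bar J=10-B(10-\bar G)$, $|\bar W_t|=O(1/(TL))$ and $\bar G\ge-1$.

The hypothesis $\bar J\le3$ gives $B\ge7/11$ and $\bar G\le3$. So $b_t=1$ implies $\chi_t<1$, and by Lemma 5(b) some $v_j$ of bank $t\bmod2$ is then within distance $1$ of $V_t$. If $y\ge2T-1$, then $b_T=1$ and we are done.

Suppose $y<2T-1$. Along the clock tangent $X$, the function $B$ is nondecreasing, so
$$\langle\nabla_h\bar J,X\rangle\le B\,\langle\nabla y,X\rangle\Big(5\sum_tb_t'\chi_t+O\big(\tfrac1{TL}\big)-\frac1{4T}\Big).$$
The gradient is small, so some $t$ has $b_t'>0$ and $\chi_t>0$. Thus $y\in(2t-2,2t-1)$. With $\chi_0=0$, on this interval
$$\bar G=5\chi_{t-1}+5b_t\chi_t+\bar W_t-\frac y{4T}.$$

The gradient of $\bar G$ in $a$ is $2\alpha(a-\bar a)+\alpha'\nabla_a\Phi_t$, where $\bar a=\alpha^{-1}\sum_{z\in[m]}\mathcal M(z)\nu_{t,z}$. Therefore $\|a-\bar a\|\le10^{-3}$.

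Each block $\sqrt k\,\bar a_j$ is a convex combination of two names, multiplied by a number in $[0.9,1.1]$. It has correlation at least $0.44$ with the heavier name. If $\|a'-\bar a\|\le2\cdot10^{-3}$, then at most $4\cdot10^{-4}k$ scaled blocks of $a'$ differ from those of $\bar a$ by more than $0.1$. So $\mathrm{auth}_t(a')\ge0.95$. For $t>1$ we also have $b_{t-1}=1$, so the other bank holds a vector within distance $1$ of $V_{t-1}$. Hence $x_t$ is good.

The gradient of $\bar G$ in bank $t\bmod2$ is $\alpha'\nabla(\Phi_t-\sum_j\mu_j\,\mathrm{done}_j)$, with the fixed coefficients
$$\mu_j=\frac{5b_t}{\alpha'}\prod_{i\ne j}(1-\mathrm{done}_i)\ge0.$$
Lemma 4 and Lemma 5(a) give an index $j$ with $I_t<1-\Theta$ and $r_j\ge3.9$. Then $\mathrm{done}_j=1$, which contradicts $\chi_t>0$. ∎

**Proof of Proposition 6.** *Admissibility.* The function $J$ is a tame function of the small registers plus $\alpha$ times a tame function of all registers. Since
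$$\alpha\,(k^{1/p-1/2})^2\le\alpha T\le1,$$
it remains tame in the coordinates of $\mathbb R^d$. So do $\mathcal R[J]$ and the factors $\partial_I\phi$. The same inequality bounds the gradient and smoothness of the confining term. Euclidean Lipschitz and smoothness bounds imply the corresponding $\ell_p$ bounds for $p\le2$.

Finally, $\nu_{t,z}$ has $kL$ entries of size $(kL)^{-1/2}$. The linear form $\langle\nu_{t,z},a\rangle$ therefore has $\ell_p$-dual norm at most $\lambda$. The product and chain rules show that $f_0/\mathrm{poly}$ is admissible.

*Stationary points.* We take gradients with respect to the registers. Let $F=\mathbb E_{\mathcal M}f_0$. We choose $C_\iota\ge\alpha$ to be at least twice the bound on the gradient in $w_\iota$ of the non-confining terms of $F$. For large registers that bound is $\alpha\cdot\mathrm{poly}$, as required. Then $\|w_\iota\|\ge3L+1$ implies $\langle\nabla_\iota F,w_\iota\rangle\ge0$ and $\|\nabla_\iota F\|\ge\alpha/2$.

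Maximizing over the box gives
$$\mathsf{Gap}_F(w)\ge\sum_\iota\Big(\langle\nabla_\iota F,w_\iota\rangle+(3L+2)\|\nabla_\iota F\|\Big)\ge\|\nabla F(w)\| .$$
So a point with small gap has small gradient, and all its registers have norm at most $3L+1$.

We have $|\bar\Delta|+\|\nabla\bar\Delta\|\le\alpha\cdot\mathrm{poly}$. By Taylor's theorem, $F$ equals $\mathcal R[\bar J]$ plus the confining term, up to a remainder whose gradient is at most $\alpha^2\mathrm{poly}$. This is negligible by the choice of $C_2$.

Next, suppose $3L\le\|w_\iota\|\le3L+1$. We claim that $\langle\nabla_\iota\mathcal R[\bar J],w_\iota\rangle\ge0$. The functions $I_t$, $\chi_t$, $H$, $B$ and the input cutoffs are locally constant in such a register. The remaining dependence is through $s$, the profiles $U_i$, $\|\bar r\|^2$, and $\|a\|^2-2\langle\bar a,a\rangle$. Each of these is radially nondecreasing there and enters with a nonnegative coefficient. This proves the claim.

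Removing the confining term therefore cannot increase the norm of the gradient, and $\|\nabla\mathcal R[\bar J]\|\le\alpha/\mathrm{poly}$.

When $\|h\|^2\le L^{-10}$, we have $B=1$ and all $b_t=0$, so $\bar J\le1$. Lemma 4 now gives a copy that satisfies the hypotheses of Lemma 7. ∎

### 3.4 Simulating the Oracle

We next show that the queries reveal essentially nothing about the score.

**Lemma 8.** *Fix a $Q$-query algorithm, a dataset $S$ and a target $z^*$. There is a randomized simulator that is given only $S$ and the rows of $Z$ for types in $S$, and outputs a word $A\in[-1,1]^K$. It always satisfies $\theta_jA_j\ge0$ when $|\theta_j|=1$. It can be coupled with the real run so that, except with probability $O(P^{-2})$:*

*(a) The output $\hat w$ is non-exceptional, and $A=0$ if $\hat w$ is not final.*

*(b) If $\hat w$ is final, and $\mathrm{dec}(\hat w)$ denotes $\mathrm{dec}_T$ of its first final copy, then*
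$$\big|\mathrm{dec}(\hat w)/T-\langle c,A\rangle\big|\le1,\qquad\sum_{j:|\theta_j|=1}\theta_jA_j\ge\#\{j:|\theta_j|=1\}-0.11K .$$

*Proof.* By Lemmas 2, 3 and 5(d), a query can be answered from the names of its type and $\mathrm{poly}$ operations of two kinds. A *probe* asks for the keys near a vector on one curve. A *call* asks for $g_t$ on the ball of radius $2^{-L}$ around a point $x$. We append to the run the probes that decide whether $\hat w$ is exceptional or final. There are at most $P^2$ operations in total.

*Step 1: revealing keys gradually.* Initially the known keys are the names of types in $S$, the clock keys, and the keys of $\gamma_{\rm sad}$ with index in $[-5,5]$. A probe reveals five neighbors on each side of every known key that it touches.

A call first probes $v_1,\dots,v_M$ on $\gamma_{t-1}$. It then evaluates $\mathrm{ok}_t$ on its ball using only known keys. If $\mathrm{ok}_t$ is not identically zero there, the call is *accepted*. An accepted call reveals:

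- for each $i$, the differences between the values of $\mathrm{mask}_{t,i}$ at the three nodes nearest to $x_i$;
- the eleven keys of $\gamma_t$ centered at index $\lfloor P^{50}\mathrm{sum}_t(\hat x)+\mathrm{mask}_t(x)\rfloor$, in order but without their indices. Here $\mathrm{sum}_t$ is also evaluated using only known keys.

Consider two bad events.

- $\mathcal E_1$: a probed vector, or a block $\sqrt k\,a_j$ of a call, touches an unknown key.
- $\mathcal E_2$: some coordinate of an accepted call is within $4P^{-18}$ of a wall of the grid.

Until one of these occurs, the revealed information determines the true answers. Indeed, unknown keys affect neither $\mathrm{ok}_t$ on the ball nor $\mathrm{sum}_t(\hat x)$. The function $\overline{\mathrm{sum}}_t$ equals the integer $\mathrm{sum}_t(\hat x)$ on the ball. The differences determine the fractional part of $\mathrm{mask}_t(x)$ and the change of $\mathrm{mask}_t$ over the ball, which is less than $1$.

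In this gradual run the unknown keys are independent of the past. Hence $\mathbb P[\mathcal E_1]\le P^{O(1)}e^{-L/200}\le P^{-2}$. The key of index $P^3$ on $\gamma_{\rm sad}$ is never revealed, so $\hat w$ is non-exceptional outside $\mathcal E_1$.

*Step 2: removing the score.* Join two nodes of $\mathrm{mask}_{t,i}$ when their difference has been revealed, and call the components *clusters*. An accepted call $x$ is *linked* to an earlier accepted call $x'$ of the same round if, just after $x$ is processed, their nodes lie in the same cluster for every $i$. In that case $\mathrm{mask}_t(x)-\mathrm{mask}_t(x')$ is known and $\|x-x'\|_\infty\le3P^{-18}$. Define a third bad event.

- $\mathcal E_3$: two unlinked accepted calls of one round have masks within $20P^2$ of each other.

Every known key of $\gamma_t$ has an *address*, consisting of an accepted call and an offset of size at most $5P^2+5$. Outside $\mathcal E_2$, linked calls lie in the same cell. Masks are at most $P^{41}$, so calls with different sums give disjoint sets of keys. Outside $\mathcal E_2\cup\mathcal E_3$, two addresses therefore denote the same key exactly when their calls are equal or linked, and their values of $\lfloor\mathrm{mask}_t\rfloor+\text{offset}$ agree.

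The simulator runs the algorithm using this rule and draws a fresh key for each new address. It outputs $A=0$ if the rule becomes inconsistent or its keys fail to be nearly orthogonal. The view it gives the algorithm depends on the masks only through revealed differences. It does not use the grid shift or $c$. The simulated and gradual runs can be coupled to agree until $\mathcal E_2\cup\mathcal E_3$, so it suffices to bound these events in the simulated run.

There the calls are independent of the grid shift. Hence
$$\mathbb P[\mathcal E_2]\le P^2\cdot D\cdot8P^{-18}/P^{-2}\le8P^{-13}.$$

For $\mathcal E_3$, condition on the view just after a call. The additive offsets of the clusters are independent, and each is uniform on its feasible range. The size of that range is at least the smallest value in the cluster. At most $3P^3$ values are read, and each is uniform when first read. So all ranges have size at least $P^{20}$, except with probability $3P^{-17}$.

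For two unlinked calls, the difference of the masks contains some cluster offset with coefficient $1$. Therefore
$$\mathbb P[\mathcal E_3]\le3P^{-17}+P^4(40P^2+1)P^{-20}.$$

*Step 3: reading off the word.* Suppose $\hat w$ is final. The vector used by $\mathrm{dec}_T$ touches the key nearest to its parameter. That key is known, so its address names an accepted call $x^{(T)}$. Since masks and offsets are much smaller than $P^{50}$, we have $\mathrm{dec}(\hat w)=\mathrm{sum}_T(\hat x^{(T)})$.

Acceptance implies that $\hat x^{(T)}$ has $\mathrm{auth}_T\ge0.89$ and contains a vector within distance $4$ of $V_{T-1}$. Repeating the argument gives accepted calls $x^{(T)},\dots,x^{(1)}$.

The simulator draws the grid shift, finds these calls from the addresses, and outputs the concatenation of the vectors $A_t$ at the points $\hat x^{(t)}$. It sets $\zeta_{j,\pm}=0$ for every name that it does not hold. If $\hat w$ is not final, it outputs $0$.

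Since $\mathbb E\|c\|_1\le K$, Markov's inequality shows that no sum is clamped, except with probability $P^{-2}$. The $T$ rounding errors then give the first inequality in (b).

If $|\theta_j|=1$, no row selects the name with sign $-\theta_j$. So $\theta_jA_j=\max_\pm\zeta_{j,\pm}\in[0,1]$. Together with $\mathrm{auth}_t\ge0.89$ in every round, this gives the second inequality. ∎

### 3.5 Proof of Theorem 1

Suppose that, for every admissible loss, one of the two gaps is below the threshold of Proposition 6 with probability at least $1/2$. By (1) and Chebyshev's inequality, the empirical distribution of $S\sim\mathcal D^n$ is balanced with probability at least $0.9$. So, with probability at least $1/3$, the coupling of Lemma 8 succeeds and $\hat w$ is final.

Define the test statistic $\Psi(w)$ to be $\mathrm{dec}(w)/T$ clamped to $[0,2K]$ when $w$ is final, and $0$ otherwise.

*The statistic is large on $S$.* Let $A$ be the simulated word. The function $\Gamma_j(\theta)=\mathbb E[A_j\mid\theta_j=\theta]$ is a polynomial with
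$$\Gamma_j'(\theta)=\mathbb E\Big[A_j\sum_z\frac{Z_{zj}-\theta}{1-\theta^2}\ \Big|\ \theta_j=\theta\Big].$$
Integrating against the law of $\theta_j$ gives
$$\mathbb E\Big[A_j\sum_zc_{zj}\Big]=\frac{\Gamma_j(1)-\Gamma_j(-1)}{2\pi}=\frac2\pi\,\mathbb E\big[\theta_jA_j\mathbf 1_{|\theta_j|=1}\big].$$
The number of columns with $|\theta_j|=1$ is $\mathrm{Bin}(K,1/2)$. By Lemma 8,
$$\sum_j\mathbb E\big[\theta_jA_j\mathbf 1_{|\theta_j|=1}\big]\ge0.39K/3-\sqrt K\ge K/10.$$
The target $z^*$ is independent of $(A,Z,\theta)$, so $\mathbb E\langle c,A\rangle\ge K/(16m)$.

The variable $\|c\|_1$ has mean and variance at most $K$. Clamping at $2K$ therefore loses at most $\sqrt K$ in expectation. Failure of the coupling costs $O(K/P^2)=O(1)$. Thus
$$\mathbb E\,\Psi(\mathcal A(S))\ge\frac K{16m}-O(\sqrt K). \tag{2}$$

*The statistic is small without the target.* Let $S'$ be $S$ with every occurrence of $z^*$ replaced by $0$, and let $A'$ be its simulated word. Given $\theta$ and $z^*$, the entries of $c$ are independent and centered, have variance at most $1$, and are independent of $A'$. So $\mathbb E\langle c,A'\rangle^2\le K$. By Lemma 8,
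$$\mathbb E\,\Psi(\mathcal A(S'))^2=O(K). \tag{3}$$

*Privacy.* The two datasets differ in $n^*\sim\mathrm{Bin}(n,\alpha/m)$ entries, and $n\alpha/m\le1/\varepsilon$. Hence $\mathbb Ee^{2\varepsilon n^*}\le e^7$ and $\mathbb E[n^*e^{\varepsilon n^*}]\le e^3n\alpha/m$.

Fix the instance and the datasets. Group privacy gives
$$\mathbb E_{\mathcal A}\Psi(\mathcal A(S))\le e^{\varepsilon n^*}\,\mathbb E_{\mathcal A}\Psi(\mathcal A(S'))+2K\delta\,n^*e^{\varepsilon n^*}.$$
Take expectations, and use Cauchy–Schwarz, (2), (3) and $\delta\le1/n$. We obtain
$$\frac K{16m}\le O(\sqrt K)+\frac{2e^3\alpha K}m .$$
Since $\alpha\le L^{-4}$, this implies $m=\Omega(\sqrt K)$, which contradicts (1).

The threshold of Proposition 6 is $\alpha/\mathrm{poly}\ge\rho_p/\log^C(Qnd)$, so the theorem follows. ∎

## 4 Algorithms for Non-convex Smooth Losses

Standard noisy Frank–Wolfe methods match Theorem 1. We include the short analysis to certify tightness. Here $\tilde O$ hides powers of $\log(nd/\delta)$.

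**Theorem 9.** *Let $\delta>0$ and $1\le p<2$. There is an $(\varepsilon,\delta)$-DP algorithm making $n^{O(1)}$ queries with*
$$\mathbb E\,\mathsf{Gap}_{F_S}(\hat w)=\tilde O\big((\sqrt d/N)^{2/3}\big).$$
*For $p=1$ there is one with*
$$\mathbb E\,\mathsf{Gap}_{F_S}(\hat w)=\tilde O(\rho_1),\qquad\mathbb E\,\mathsf{Gap}_{F_{\mathcal D}}(\hat w)=\tilde O\big(\rho_1+1/\sqrt n\big).$$

The term $1/\sqrt n$ is needed even without privacy, already for linear losses. The population guarantee relies on the next lemma. It uses Maurey's sampling argument for gradients, in the spirit of [GGP24].

**Lemma 10.** *For $p=1$, $\ \mathbb E\sup_{w\in\mathcal W}|\mathsf{Gap}_{F_S}(w)-\mathsf{Gap}_{F_{\mathcal D}}(w)|=O(\log n\sqrt{\log d/n})$.*

*Proof.* For a vertex $v$ of $\mathcal W$, let $\psi(w,z)=\langle\nabla f(w,z),v-w\rangle$ and
$$\psi_\lambda(w,z)=\frac{f(w+\lambda(v-w),z)-f(w,z)}\lambda .$$
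Then $|\psi-\psi_\lambda|\le2\lambda$. As a function of $w$, $\psi_\lambda$ is $3$-Lipschitz and $(2/\lambda)$-smooth in $\ell_1$.

Let $w'$ be the average of $s$ independent vertices with mean $w$. Replace the $s$ summands $w/s$ of $w$ one at a time. This writes $\psi_\lambda(w',z)-\psi_\lambda(w,z)$ as a martingale with increments at most $6/s$, plus a remainder of at most $4/(\lambda s)$. Taking $\lambda=s^{-1/2}$ gives $\mathbb E(\psi(w',z)-\psi(w,z))^2=O(1/s)$ for every $z$.

Averaging over the sample shows that the class of functions $z\mapsto\psi(w,z)$, indexed by $(v,w)$, has an empirical $L_2$ cover of radius $O(s^{-1/2})$ and size $(2d)^{s+1}$. Symmetrization and Dudley's entropy bound finish the proof. ∎

**Proof of Theorem 9.** Run $R$ Frank–Wolfe steps of size $\eta$ and output a uniformly random iterate. Let $\Delta\le2$ bound the initial suboptimality. Suppose each linear minimization has expected error at most $e$ with respect to $\nabla F_S$. Smoothness and telescoping give
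$$\mathbb E\,\mathsf{Gap}_{F_S}(\hat w)\le\frac\Delta{\eta R}+2\eta+e. \tag{4}$$
Take $R=\lceil\eta^{-2}\rceil$.

For general $p$, release the gradient with Gaussian noise every $\lceil1/\eta\rceil$ steps, and release noisy gradient differences in between, as in [ABG+23]. The Euclidean sensitivities are $O(d^{1/p-1/2}/n)$ and $O(\eta d^{1/p-1/2}/n)$, respectively. By advanced composition [DR14], it suffices that each resulting estimate has Gaussian error with coordinate deviation $\tilde O(d^{1/p-1/2}/(\sqrt\eta N))$. So $e=\tilde O(\sqrt{d/\eta}/N)$. Choose $\eta=\min\{1,(\sqrt d/N)^{2/3}\}$.

For $p=1$ we may instead select vertices by Report Noisy Max, as in [TTZ15]. Then $e=\tilde O(\sqrt R/N)$, and we choose $\eta=\min\{1,N^{-1/2}\}$. The better of the two methods attains $\tilde O(\rho_1)$, and Lemma 10 gives the population bound. ∎

**Remark 11 (The query bound is necessary).** Let $p=1$ and $s\le\sqrt N$. Following [LUW24], start from a point chosen by the exponential mechanism among the averages of $s$ vertices. This uses $n(2d)^s$ queries. The sampling argument above shows that the expected initial suboptimality is $\tilde O(1/s+s/N)=\tilde O(1/s)$.

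Now (4), with $\eta=s^{-1/4}N^{-1/2}$ and $R=\lceil1/(s\eta^2)\rceil$, gives empirical gap $\tilde O(s^{-1/4}N^{-1/2})$. So Theorem 1 must lose a power of $\log Q$. With $s=\lfloor\sqrt N\rfloor$ the gap is $\tilde O(N^{-5/8})$. We do not determine the optimal rate with unlimited queries.

**Remark 12 (Weakly convex losses).** Admissible losses are $1$-weakly convex. For such losses, a point within $\ell_p$ distance $\vartheta$ of a point with gap $\vartheta$ has gap at most $4\vartheta$. Theorem 1 therefore also bounds the accuracy of the close to nearly-stationary points studied in [BGM21, Section 5]. We do not claim tightness for that larger class.

## Appendix A: Missing Details of Section 3

### A.1 Proof of Lemma 2

The spline $\varphi$ is nonnegative, is supported in $[-2,2]$, and has a Lipschitz second derivative. It is at least $0.47$ on $[-1/2,1/2]$. It satisfies $\sum_i\varphi(y-i)=1$ and $\sum_ii\varphi(y-i)=y$.

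These identities show that the coefficient vectors of $\gamma(y)$ and $\gamma(y')$ are at distance $\Omega(\min\{1,|y-y'|\})$. They involve at most eight keys, whose Gram matrix is within $0.07$ of the identity. Hence
$$\|\gamma(y)-\gamma(y')\|=\Omega(\Lambda\min\{1,|y-y'|\}),$$
while the first three derivatives of $\gamma$ are $O(\Lambda)$.

The parameters of curve points within distance $20$ of $h$ therefore lie in an interval of length $O(1/\Lambda)$. On that interval $\gamma'$ varies by $O(1)$, and $\frac12\|h-\gamma(y)\|^2$ has second derivative $(1+O(1/\Lambda))\|\gamma'\|^2$. This gives uniqueness, the clamping rule, and (c).

The implicit function theorem gives
$$\nabla y=\frac{\gamma'}{\|\gamma'\|^2-\langle h-\gamma,\gamma''\rangle},$$
which proves (a) and (b). For the nearest index $i$, we have $\langle h,u_i\rangle\ge0.46\Lambda-10$ and $\|h\|\le\Lambda+10$. This proves (d). ∎

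### A.2 Proof of Lemma 3

*Step 1: a vector field with hidden zeros.* We construct a map $\Xi$ on $\mathbb R^{L+1}$ such that $\Xi-\mathrm{id}$ is tame and supported in the unit ball. Each evaluation uses the keys near one vector. Unless that vector touches the key of index $P^3$, we will have $\|\Xi\|\ge c_0$ for an absolute constant $c_0\in(0,1)$.

Let $V=\gamma_{\rm sad}([0,P^3])$ and $x_0=\gamma_{\rm sad}(0)$. For $(r,x)\in\mathbb R\times\mathbb R^L$, put
$$\beta_1=\sigma(\|x-x_0\|-1),\qquad\beta_2=\sigma(4-\mathrm{dist}(x,V)).$$
The component $\Xi_r$ is piecewise linear in $r$. It takes the values $-1,\ 2\beta_1-1,\ 1-2\beta_2,\ 1$ at $r=-2,-1,1,2$, and is constant beyond.

Near $V$, let $\mathbf n=x-\Pi(x)$ and let $\mathbf t$ be the unit tangent at $y(x)$. For $\mathrm{dist}(x,V)\le4$, set
$$\Xi_x=\begin{cases}x-x_0,&r\le-1.01,\\ \mathbf n+\mathbf t/10,&|r|\le0.99,\\ \mathbf n-\mathbf t/10,&r\ge1.01,\end{cases}$$
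and interpolate linearly in $r$. For $\mathrm{dist}(x,V)\ge5$, set $\Xi_x=x-x_0$. Between distances $4$ and $5$, interpolate linearly in the distance.

Suppose $|\Xi_r|\le0.01$ and $x$ is farther than $5$ from the far end of $V$. We check that $\|\Xi_x\|=\Omega(1)$.

- If $r\le-1.01$, then $\beta_1>0$, so $\|x-x_0\|\ge1$.
- If $|r+1|\le0.01$, then $1\le\|x-x_0\|\le2$ and $\Xi_x=(1-\lambda)(x-x_0)+\lambda(\mathbf n+\mathbf t/10)$ for some $\lambda\in[0,1]$. When $y(x)\le0$, we have $\mathbf n=x-x_0$, so the norm is at least $0.9$. Otherwise Lemma 2(c) gives $\langle\Xi_x,\mathbf t\rangle\ge\lambda/10$, and also $\|\Xi_x\|\ge1-4\lambda$.
- If $|r|\le0.99$, then $\beta_1,\beta_2>0$. Either $y(x)\le0$ and $\|\mathbf n\|\ge1$, or $\mathbf n\perp\mathbf t$.
- If $|r-1|\le0.01$, then $0<\beta_2<1$, so $\|\mathbf n\|\ge3$.
- If $r\ge1.01$, then $\beta_2>0$ and $\langle\mathbf n,\mathbf t\rangle\le0$, so $\langle\Xi_x,\mathbf t\rangle\le-1/10$.

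Use the coordinates $h=(r,x-x_0)$. If $\|h\|\ge4\Lambda$, then either $\|x-x_0\|\ge3\Lambda$ and $\Xi_x=x-x_0$, or $|r|\ge2$ and $\Xi_r=\operatorname{sign}r$. So we can interpolate $\Xi$ to the identity on $4\Lambda\le\|h\|\le5\Lambda$ while keeping its norm at least $1$.

The resulting field is $O(1)$-Lipschitz. Averaging it over a ball of small constant radius and rescaling by $6\Lambda$ gives the required map.

*Step 2: the saddle.* Take variables $g_{li},h_{li}\in\mathbb R^{L+1}$ for $l\in[L+1]$ and integers $|i|\le M'$. Put $E_l=\sum_i\|g_{li}\|^2$ and
$$s_l=\sigma\Big(\frac12-\frac{L+1}{c_0}\,\Xi_l(E-2\cdot\mathbf 1)\Big),$$
$$H_0=\sum_{l,i}\Big(\langle g_{li},h_{li}\rangle+\frac{c_0i}8\|g_{li}\|^2\Big),\qquad H_1=\sum_{l,i}s_l\,\langle g_{li},\Xi(h_{li})-h_{li}\rangle .$$
When $E_l\ge3$, we have $s_l=0$, and no $s_{l'}$ varies with $E_l$. It follows that $H_1$ is tame, and that
$$\nabla_{g_{li}}(H_0+H_1)=h_{li}+s_l(\Xi(h_{li})-h_{li})+\Big(\frac{c_0i}4+\kappa_l\Big)g_{li}.$$
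Here $\kappa_l$ comes from differentiating the $s_{l'}$ and does not depend on $i$. By Cauchy–Schwarz, $|\kappa_l|\le\mathrm{poly}\cdot\sqrt{M'}$. Choose $M'=\mathrm{poly}$ so that $|\kappa_l|\le c_0M'/4$.

Suppose that none of the evaluations of $\Xi$ touches the key of index $P^3$. Some $l$ has $|\Xi_l(E-2\cdot\mathbf 1)|\ge c_0/\sqrt{L+1}$. There are two cases.

- If this coordinate is negative, then $s_l=1$ and $E_l<3$. Choose $i$ with $|c_0i/4+\kappa_l|\le c_0/8$. The gradient in $g_{li}$ has norm at least $c_0-\sqrt3c_0/8$.
- If it is positive, then $s_l=0$. Also $E_l\ge1$, since otherwise the coordinate would equal $E_l-2<0$. The gradient in $(h_{li})_i$ is $(g_{li})_i$, which has norm at least $1$.

We have $\|\nabla H_0\|\ge\|(g,h)\|/\mathrm{poly}$. So we may cut off $H_1$ smoothly at radius $\mathrm{poly}$ without creating small gradients.

The substitution $g_{li}=\sqrt5(\bar r_{li}+r_{li})$ and $h_{li}+c_0i\,g_{li}/8=\sqrt5(\bar r_{li}-r_{li})$ has condition number $\mathrm{poly}$. It turns $H_0$ into $5\|\bar r\|^2-5\|r\|^2$. Finally, take $H=\lambda^2H_1(\cdot/\lambda)$ with $\lambda=1/\mathrm{poly}$. ∎

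### A.3 Proof of Lemma 5

The idea is to encode the input at successively finer scales, until $g$ is nearly constant at the finest one. Let $\beta=L^{-4}$.

*Step 1: features.* For $l=0,\dots,L$ there are maps $E_l:\mathcal X\to\mathbb R^{D\cdot\mathrm{poly}}$ with
$$\big|\langle E_l(x),E_l(x')\rangle-e^{-4^l\|x-x'\|^2}\big|\le\beta^4 .$$
To obtain them, apply the Johnson–Lindenstrauss lemma to the Gaussian kernel features of a $2^{-L}\beta^4/10$-net, and extend by nearest neighbors. The net has size $e^{O(DL)}$.

Write $t=2^l\|x-x'\|$. Expanding squared norms gives
$$\min\{t,1\}-2\beta^2\le\|E_l(x)-E_l(x')\|\le2t+2\beta^2, \tag{5}$$
$$\Big\|E_l\Big(\frac{x+x'}2\Big)-\frac{E_l(x)+E_l(x')}2\Big\|\le t^2+2\beta^2. \tag{6}$$

Define
$$\mathbf E_\tau(x')=\big(x',\ \sigma(\tau)E_0(x'),\dots,\sigma(\tau-L)E_L(x'),\ \sigma(\tau-L-1)g(x')\big),$$
$$q=\inf_{x'\in\mathcal X}\|(x,\xi,v)-\mathbf E_\tau(x')\|^2 .$$
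With $\lambda=\sigma(\tau-L-3)$, put
$$I^0=2\Theta\Big((1-\lambda)\min\Big\{\frac q{\beta^2},1\Big\}+\lambda\min\Big\{\frac{\mathrm{dist}^2(v,V)}{\beta^2},1\Big\}\Big)-\mathrm{clamp}_{[-\Theta,\Theta]}(\tau).$$
This function is $\mathrm{poly}$-Lipschitz, because $\sqrt q$ is $O(1)$-Lipschitz.

*Step 2: descent directions.* Suppose $x$ is good and $0.9-\Theta\le I^0\le4$. We show that there is a direction in $\omega$, of norm $O(1)$, along which $I^0$ decreases at rate at least $1/2$ throughout the $\beta^3$-neighborhood of $(x,\omega)$.

*Case $\tau\le L+2.5$.* Here $q\le\beta^2/2$. Call $x'$ *active* if its squared distance in the definition of $q$ is at most $q+\beta^3$. Only active points affect the infimum in the neighborhood.

Take active points $x_1,x_2$, and let $\eta=\|\mathbf E_\tau(x_1)-\mathbf E_\tau(x_2)\|\le2\beta$. Apply (5) to the last fully switched-on feature, or use the first block of $\mathbf E_\tau$ when $\tau<1$. This gives
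$$2^l\|x_1-x_2\|=O(\eta+\beta^2)\qquad\text{for all }l\le\min\{\tau+1,L\}.$$
If $\tau\ge L$, it also shows that $g$ varies by at most $\beta^2$ on the segment from $x_1$ to $x_2$.

By (6), the image of the midpoint of $x_1,x_2$ is within $O(\sqrt L\beta^2)$ of the midpoint of their images. The parallelogram identity now yields
$$q\le q+\beta^3-\eta^2/4+O(\sqrt L\beta^3),$$
so $\eta=O(L^{1/4}\beta^{3/2})$.

Move $\tau$ at unit speed, and move $(x,\xi,v)$ with velocity $\partial_\tau\mathbf E_\tau(x_2)$, which leaves $x$ fixed. By (5), the squared distance for every active $x_1$ changes at rate $O(\beta(\eta+\beta^2))$. The penalty term of $I^0$ therefore changes at rate $O(L^{5/4}\beta^{1/2})\le1/2$. The last term decreases at rate $1$.

*Case $L+2.5<\tau<\Theta-1/4$.* Any $x'$ with squared distance below $\beta^2$ lies within $10^{-3}$ of $x$, so $g(x')\in V$. The second minimum in $I^0$ is therefore at most the first. Increasing $\tau$ decreases $I^0$ at rate at least $1$.

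*Case $\tau\ge\Theta-1/4$.* The penalty lies in $[0.65,\Theta+4]$, so it equals $2\Theta\,\mathrm{dist}^2(v,V)/\beta^2$. By Lemma 2(b), its gradient has norm at least $1/\beta$ and varies by $O(\Theta\beta)$ on the neighborhood. Move $v$ toward $\Pi(v)$.

*Step 3: smoothing.* We use the theorem of Lasry and Lions [LL86]. If $I^0$ is bounded and $G_0$-Lipschitz on a Hilbert space, then
$$I(u)=\sup_{u'}\inf_{u''}\Big(I^0(u+u'+u'')+\frac{\|u''\|^2}{2\epsilon}-\frac{\|u'\|^2}\epsilon\Big)$$
is $G_0$-Lipschitz and has a $(2/\epsilon)$-Lipschitz gradient.

The two optimizations may be restricted to $\|u'\|\le\epsilon G_0$ and $\|u''\|\le2\epsilon G_0$. Choose $\epsilon=1/\mathrm{poly}$ so that $3\epsilon G_0\le\beta^3/2$ and $|I-I^0|\le0.1$. The restricted formula is local and monotone, and it commutes with translations. It therefore preserves the descent directions of Step 2, as well as local independence of a variable.

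This proves the gradient bound in (a). For the first part of (a), take $x'=x$, which gives $q=O(L^{-10})$.

For (b), $I<3-\Theta$ forces $\tau\ge L+6$. There $I$ depends only on $(\tau,v)$, and the penalty forces $\mathrm{dist}(v,V)\le\beta$.

Part (c) holds because the penalties and the clamp saturate.

For (d), the map $g$ matters only when $\tau>L+1$, and then only at points $x'$ with $\|\xi_L-E_L(x')\|\le2\beta$. This set does not depend on $g$. By (5), its diameter is at most $2^{-L}$. ∎
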